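\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\textbf{Macroscopic phase resetting, locking and signal transfer in finite quadratic integrate-and-fire circuits, on times proportional to their size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Theories of gamma coherence use firing-rate equations that are exact for infinitely many neurons to answer questions about long times. We justify this for finite networks. We consider noiseless, all-to-all coupled populations of $N$ quadratic integrate-and-fire neurons, with exponential synapses, fixed delays, and independent Lorentzian excitabilities and initial voltages. With probability tending to one, up to a time $L\le N$ the network is described by the firing-rate equations with an extra current of size $O\big(\sqrt{L/N}\,(2+\log(N/L))\big)$. Neither weak coupling nor stability is needed. Attractors of the equations therefore persist, to any fixed accuracy, for times proportional to $N$. The proof rests on an estimate for one population that holds for all inputs with a given bound at once. That estimate is optimal up to the logarithm: an input of amplitude $N^{-1/2}$, tailored to the neurons, causes an error of order one by time $N$. When the reduced circuit has an exponentially stable cycle, we deduce that its macroscopic phase-resetting curve (mPRC) gives the response of the finite circuit to small pulses, and that two weakly coupled copies lock near the stable lags of the phase equation. At a linearly stable lag $\theta_*(d)$, where $d$ is the delay, the global PRCs of the pair are to leading order the mPRC times $(1\pm\theta_*'(d))/2$. In this regime the leading circuit dominates exactly when its lead grows with the delay.

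\section*{Author summary}
Brain rhythms are often modelled by a few equations that stand for an infinite population of neurons. A circuit has finitely many cells, and the small error made in replacing it could grow over the many cycles that two rhythms need to lock. For a standard spiking model we prove that the error in the equations stays small for a time proportional to the number of cells. The reason is that a more excitable cell never falls behind a less excitable one that starts from the same state, whatever input they share. We then show that the direction in which two weakly coupled rhythms pass on a timing signal can be read from the way their lag depends on the conduction delay.

\section*{Introduction}

According to the communication through coherence hypothesis, the phase relations between gamma rhythms regulate the exchange of signals between cortical areas \cite{Fries}. Dumont and Gutkin \cite{DG} developed this idea for circuits of quadratic integrate-and-fire (QIF) neurons. They replaced each circuit by its exact firing-rate equations \cite{OA,Luke,MPR}, computed the macroscopic phase-resetting curve (mPRC) of the rhythm \cite{Kotani,DEG}, and derived a phase equation for two circuits coupled with a delay. For some delays the pair splits into a leader and a follower. By simulation they found that the global PRC, which is the lasting shift of the pair after a pulse, can have opposite signs for the two circuits. They left its analytical treatment open.

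All these conclusions concern long times. A phase shift is read after transients have decayed, and locking under a coupling of strength $\varepsilon$ takes a time of order $1/\varepsilon$. The reduction, however, is exact only for $N=\infty$. The usual Gronwall comparison with a finite system loses a factor $e^{Ct}$ and stops at times of order $\log N$. Stability of the reduced cycle does not by itself help, because the finite network has of order $N$ further degrees of freedom and no noise to erase their memory.

Several neighbouring results are known. For infinite QIF populations, convergence to the reduced dynamics is treated in \cite{PCP}. For finite ones, Klinshov and Kirillov \cite{KK} give a formal shot-noise theory that agrees with simulations. Rigorous results on times of order $N$, including the diffusion of the collective phase, exist for units driven by independent Brownian noises \cite{BGP,LP}; they use the damping that this noise provides. Without noise, times of order a power of $N$ have been reached near stable stationary states of the Vlasov equation \cite{CR}. We know of no corresponding result for rhythms of noiseless heterogeneous spiking networks.

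Here we reach times proportional to $N$ for such networks. We do not compare microscopic trajectories. Instead we show that a typical sample of neurons responds almost correctly to \emph{every} input with a given bound, and hence to the input that it generates itself. This is possible because spike counts are monotone in the excitability, and monotone functions form a small class. We then obtain the mPRC, the locking modes and a formula for the global PRC as theorems about finite circuits. The statements are given in the Results section and proved in the Method section at the end.

\section*{Results}

\subsection*{The Finite Network and its Reduced Equations}

We take finitely many populations, indexed by $a$, each with $N\ge2$ neurons. The membrane time constant is the unit of time. The voltages obey
\begin{equation}\label{qif}
\dot v_{aj}=v_{aj}^2+\eta_{aj}+I_a(t),
\end{equation}
and a neuron spikes when it reaches $+\infty$ and is reset to $-\infty$. Let $n_a^N(t)$ be the number of spikes of population $a$ in $(0,t]$, divided by $N$. The currents are given by
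\begin{equation}\label{syn}
I_a(t)=I_a^{ext}(t)+\sum_bJ_{ab}\,s_b^N(t-d_{ab}),\qquad
\tau_s\,ds_a^N=-s_a^N\,dt+dn_a^N .
\end{equation}
Here $\tau_s>0$, the weights $J_{ab}$ have any sign and size, and $d_{ab}\ge0$. The synaptic variables have prescribed continuous histories. This is the model of \cite{DG}, written with one synaptic variable for each presynaptic population.

Throughout, the excitabilities $\eta_{aj}$ are Lorentzian with centre $\bar\eta_a$ and half-width $\Delta_a>0$. The initial voltages are Lorentzian with centre $V_a(0)$ and half-width $\pi r_a(0)>0$. All these variables are independent. We call them the \emph{sample}; there is no other randomness.

The reduced equations, with an extra current $\xi_a$, are
\begin{equation}\label{red}
\left\{\begin{aligned}
\dot r_a&=\Delta_a/\pi+2r_aV_a,\\
\dot V_a&=V_a^2+\bar\eta_a-\pi^2r_a^2+I_a^{ext}+\textstyle\sum_bJ_{ab}\,s_b(t-d_{ab})+\xi_a(t),\\
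\tau_s\dot s_a&=-s_a+r_a .
\end{aligned}\right.
\end{equation}
For $\xi=0$ they are the equations of \cite{MPR,DG}. Given a time horizon $1\le L\le N$, we set
\[
\rho=\sqrt{\frac LN}\,\Big(2+\log\frac NL\Big).
\]
This quantity increases with $L$ and tends to zero with $L/N$. The letters $C$ and $c$ denote positive constants that may depend on the fixed parameters and initial data, but not on $N$, $L$, or the parameters $\varepsilon$ and $q$ introduced below.

\subsection*{One Population under an Arbitrary Input}

First drive a single population \eqref{qif} with a prescribed measurable current $I$. Let $(r,V)$ solve
\begin{equation}\label{open}
\dot r=\Delta/\pi+2rV,\qquad \dot V=V^2+\bar\eta-\pi^2r^2+I(t).
\end{equation}
Fix $M\ge1$. The largest error in the spike count, over all inputs and all short windows, is
\[
D(L)=\sup_{|I|\le M}\ \sup_{\substack{0\le t\le t'\le L\\ t'-t\le1}}
\Big|n^N(t')-n^N(t)-\int_t^{t'}r(u)\,du\Big| .
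\]
The supremum is taken after the sample has been drawn.

\begin{theorem}\label{one}
\textup{(a)} For $1\le L\le N$, we have $D(L)\le C\rho$ with probability at least $1-C/\log N$.

\textup{(b)} There is $L_0$ such that, for $L_0\le L\le N$, we have $D(L)\ge c\sqrt{L/N}$ with probability at least $1-e^{-cL}$. This error is produced by an input that depends on the sample and satisfies $|I|\le L^{-1/2}$.
\end{theorem}

Thus, as $N\to\infty$, the firing-rate equations are accurate for all inputs at once if and only if $L=o(N)$.

\subsection*{Recurrent Networks}

\begin{theorem}\label{two}
Fix $M_0$ and let $1\le L\le N$. There is a set $\Omega$ of samples, of probability at least $1-C/\log N$, with the following property. For every sample in $\Omega$ and all external inputs with $|I_a^{ext}|\le M_0$, there are currents $\xi_a$ and a solution of \eqref{red}, with the given initial data, such that the network \eqref{qif}--\eqref{syn} satisfies
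\[
|\xi_a(t)|+|s_a^N(t)-s_a(t)|+\Big|n_a^N(t')-n_a^N(t)-\int_t^{t'}r_a(u)\,du\Big|\le C\rho
\]
for all $a$ and all $0\le t\le t'\le\min(t+1,L)$. Up to any time, this solution depends only on the sample and on the inputs up to that time.
\end{theorem}

We call this solution the \emph{macroscopic trajectory} of the network. It need not stay near one particular unforced solution, since a small current can make a rhythm drift. It does stay near attractors. A state of \eqref{red} consists of the $r_a$, the $V_a$ and the histories of the $s_a$ over the longest delay, with the supremum norm.

\begin{corollary}\label{att}
Let the external inputs be constant. Let $\mathcal A$ be a compact set of states which, for $\xi=0$, is Lyapunov stable, attracts a neighbourhood uniformly, and attracts the initial state. For every $\delta>0$ there are $t_\delta,c_\delta>0$ such that, with probability at least $1-C/\log N$, the macroscopic trajectory is within $\delta$ of $\mathcal A$ for $t_\delta\le t\le c_\delta N$, and the errors in Theorem \ref{two} are below $\delta$.
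\end{corollary}

This covers steady, periodic and chaotic attractors, at any coupling strength.

\subsection*{Phase-Resetting Curve of a Finite Circuit}

A \emph{circuit} consists of an excitatory population $e$ and an inhibitory population $i$, with constant drive and no internal delay. Its reduced state is $X=(r_e,V_e,s_e,r_i,V_i,s_i)$. From now on we make the assumption of \cite{DG}, where it is supported numerically for both the PING and the ING rhythm.

\medskip
\noindent\textbf{(C)} \emph{The unforced reduced circuit has a cycle $X_o$ of period $T$, with positive rates, whose nontrivial Floquet multipliers lie in the open unit disc.}
\medskip

Near the cycle there is a smooth asymptotic phase $\Theta$, which increases at unit speed along solutions and satisfies $\Theta(X_o(u))=u$ modulo $T$ \cite{Guck}. The mPRC for input to population $a$ is
\[
Z_a(u)=\frac{\partial\Theta}{\partial V_a}(X_o(u)),
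\]
the voltage component of the periodic adjoint solution.

We take initial data on the cycle. The phase of the finite circuit is $\varphi(t)=\Theta(X(t))$, lifted continuously to $\mathbb R$, where $X$ is the macroscopic trajectory. In the situations below $X(t)$ stays close to $X_o(\varphi(t))$, so by Theorem \ref{two} this phase describes the actual spiking activity.

A \emph{pulse} is a current $q\,p(t-t_0)$, where $|p|\le1$ and $p$ vanishes outside $[0,1]$. We write $\varphi^q$ and $\varphi$ for the phases with and without the pulse, for the same sample. For a pulse to population $a$, put
\begin{equation}\label{zbar}
\bar Z=\int_0^1Z_a(\varphi(t_0)+u)\,p(u)\,du .
\end{equation}

\begin{theorem}\label{three}
Assume \textup{(C)}, and let $\rho\le c$ and $|q|\le c$. For every sample in $\Omega$, every pulse, and $t_0+1\le t\le L$,
\[
|\varphi^q(t)-\varphi(t)-q\bar Z|\le C\big(q^2+\rho\,(t-t_0)\big).
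\]
\end{theorem}

\subsection*{Locking and the Global PRC}

Now take two circuits with the same parameters and independent samples, both with initial histories on the cycle. Population $a$ of each circuit receives the additional current $\varepsilon g_a s_e^N(t-d)$ from the other, where $\varepsilon>0$. Let $s_o$ be the $s_e$-component of $X_o$, and define
\[
H(x)=\frac1T\int_0^T(g_eZ_e+g_iZ_i)(u)\,s_o(u+x)\,du,\qquad
G(\theta)=H(-\theta-d)-H(\theta-d).
\]
Up to normalization and sign conventions, $\dot\theta=\varepsilon G(\theta)$ is the phase equation of \cite{DG} for the lag $\theta=\varphi_1-\varphi_2$. A \emph{stable lag} is a zero $\theta_*$ of $G$ with $G'(\theta_*)<0$. It extends to a smooth branch $\theta_*(d)$.

\begin{theorem}\label{four}
Assume \textup{(C)}. Let $\theta_*$ be a stable lag that attracts the initial lag under the phase equation. There are $c,C,\lambda>0$ such that the following holds for every sample in $\Omega$, provided that
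\[
\kappa:=\varepsilon+\rho/\varepsilon\le c .
\]

\textup{(a)} For $0\le t\le L$, we have $|\varphi_1(t)-\varphi_2(t)-\theta_*|\le C(e^{-\lambda\varepsilon t}+\kappa)$.

\textup{(b)} Give circuit $j$ a pulse with $|q|\le c$, at a time with $e^{-\lambda\varepsilon t_0}\le\kappa$. Define $\bar Z$ by \eqref{zbar} with $\varphi=\varphi_j$. Then for both $k=1,2$ and for $t_0+1\le t\le L$,
\[
|\varphi_k^q(t)-\varphi_k(t)-w_j\,q\bar Z|
\le C\Big(q^2+|q|e^{-\lambda\varepsilon(t-t_0)}+\kappa\big(1+\varepsilon(t-t_0)\big)\Big),
\]
where
\begin{equation}\label{law}
w_1=\frac{1+\theta_*'(d)}2,\qquad w_2=\frac{1-\theta_*'(d)}2 .
\end{equation}
\end{theorem}

For fixed small $\varepsilon$ we can take $L$ proportional to $N$ and keep $\kappa\le2\varepsilon$. The coupling may also vanish with the size. If $\varepsilon=N^{-\gamma}$ with $0<\gamma<1/3$, and $L=N^\beta$ with $\gamma<\beta<1-2\gamma$, then $\kappa\to0$ and $\varepsilon L\to\infty$.

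At $t-t_0=\log(1/|q|)/(\lambda\varepsilon)$, the error in (b) is $O(q^2+\kappa\log(1/|q|))$. In this sense the global PRC for input to population $a$ of circuit $j$ is $w_jZ_a$.

\subsection*{Direction of Signal Transfer}

The weight $w_j$ is the gain with which a timing signal given to circuit $j$ reaches the other circuit. We say that the circuit with the larger $|w_j|$ \emph{dominates}. At in-phase and anti-phase locking both weights equal $1/2$.

\begin{corollary}\label{dir}
Let $\theta_*\in(0,T/2)$ be a stable lag, so that circuit 1 leads.
\begin{enumerate}
\item The leader dominates if and only if $\theta_*'(d)>0$.
\item One weight exceeds $1$ and the other is negative if and only if $|\theta_*'(d)|>1$. This always holds when $H'$ has exactly two zeros per period.
\item At the delay $d+T/2$, the lag $\theta_*+T/2$ is stable and has the same weights, but circuit 1 is now the follower.
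\end{enumerate}
\end{corollary}

The second statement gives a mechanism for the reversed global PRCs observed in \cite{DG}. The third shows that the dominance of the leader observed there cannot hold for all delays.

\section*{Discussion}

For the model considered, and under (C), each step from a finite spiking network to a direction of signal transfer now has an error bound. The main step is Theorem \ref{two}. It is not specific to rhythms: any property of the firing-rate equations that survives small bounded currents passes to the finite network for times proportional to $N$.

Several ingredients are classical. The harmonic dependence of oscillation counts on a complex spectral parameter comes from the theory of Schr\"odinger operators \cite{JM}, and bracketing and Sudakov minoration are standard tools for empirical processes \cite{VW,Tal}. What is new is their use to control a spiking population uniformly over its inputs.

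For phase models, the expression of collective PRCs through a left null vector is known \cite{KE,Kori}, and has recently been related to phase leads in networks with small lags \cite{Maiale}. Kirst, Timme and Battaglia \cite{KTB} traced directed information flow to unequal slopes of the interaction function, and noted that the sender need not lead. We add the validity of these weights for finite spiking circuits, and the identity \eqref{law}, which reads them from the bifurcation diagram alone. For instance, if a stable branch runs from in-phase to anti-phase locking over an interval of delays of length $\ell$, then $w_1-w_2$ has mean $T/(2\ell)$ on it. Narrow windows of broken symmetry, like those reported for a Wilson--Cowan model in \cite{NC}, thus imply large gains of opposite signs.

The results have limits. Theorem \ref{one}(b) uses an input chosen with knowledge of the sample. It shows that the uniform estimate cannot be extended, but not that an autonomous recurrent network leaves its attractor at time $N$. What happens later is open. We also do not claim that the condition $\gamma<1/3$ for locking is optimal, and the formula \eqref{law} is proved only for weak coupling.

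\section*{Method}

\subsection*{Counting Spikes}

Consider one population and an input with $|I|\le M$. Write each initial voltage as $V(0)-\pi r(0)\cot\pi x$. Then $x$ is uniform on $(0,1)$ and independent of $\eta$. Let $P$ be the law of $Y=(\eta,x)$ and $P_N$ the empirical measure of $Y_1,\dots,Y_N$. We write $Pf=\int f\,dP$ and $\nu(\eta)=\sqrt{\max(\eta,0)}/\pi$.

\begin{lemma}\label{count}
There are functions $\Phi_t(\eta)$, depending on $I$, with the following properties.
\begin{enumerate}
\item A neuron with data $(\eta,x)$ fires $\lfloor x+\Phi_t(\eta)\rfloor$ times in $(0,t]$.
\item Its spike count in any window of length $h$ differs from $h\nu(\eta)$ by at most $1+h\sqrt M/\pi$.
\item $\Phi_t$ is nondecreasing in $\eta$, and $0\le\Phi_t\le1+t(\nu+\sqrt M/\pi)$.
\item $P\Phi_t=\int_0^tr(u)\,du$, where $r$ solves \eqref{open}.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\im z\ge0$, let $U(t,z)$ solve
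\[
\ddot U+(z+I)U=0,\qquad U(0)=1,\qquad \dot U(0)=-V(0)-\ii\pi r(0).
\]
The quantity $\im(-\dot U\bar U)$ starts at $\pi r(0)>0$ and has derivative $|U|^2\im z\ge0$. So $U$ never vanishes, and $W=-\dot U/U$ has positive imaginary part. It solves $\dot W=W^2+z+I$. At $z=\bar\eta+\ii\Delta$ this is \eqref{open}, with $W=V+\ii\pi r$. Put
\[
Q_t(z)=\int_0^tW(u,z)\,du,\qquad \Phi_t=\frac1\pi\im Q_t,
\]
so that $U=e^{-Q_t}$ and $\Phi_t$ increases with $t$.

For real $z=\eta$, the function
\[
y=\im(e^{\ii\pi x}\bar U)=|U|\sin\pi(x+\Phi_t(\eta))
\]
is a real solution of the linear equation. Hence $v=-\dot y/y$ solves \eqref{qif}, with $v(0)=V(0)-\pi r(0)\cot\pi x$, and its spikes are the zeros of $y$. This proves 1.

Sturm comparison with the constant coefficients $\eta\pm M$ gives 2. Sturm comparison also shows that, for fixed $x$, the count in $(0,t]$ is nondecreasing in $\eta$. Since $\int_0^1\lfloor x+\Phi\rfloor\,dx=\Phi$, integration over $x$ gives 3.

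The function $Q_t$ is holomorphic in the upper half-plane, is continuous up to the real axis, and has nonnegative imaginary part. By the Herglotz representation, $\im Q_t(z)$ is the Poisson integral of its boundary values plus $b\im z$. Here $b\ge0$ is the limit of $Q_t(z)/z$ along any ray in the open half-plane. On the ray $\arg z=3\pi/4$ we get $\log|U|=(b/\sqrt2+o(1))|z|$. The linear equation gives $\log|U|\le C_t(1+|z|^{1/2})$, so $b=0$. The Lorentzian density is the Poisson kernel at $\bar\eta+\ii\Delta$, and 4 follows.
\end{proof}

\subsection*{Upper Bound: Proof of Theorem \ref{one}(a)}

Let $\mathcal F$ be the class of all functions
\[
f(\eta,x)=\lfloor x+\Phi_{t'}(\eta)\rfloor-\lfloor x+\Phi_t(\eta)\rfloor-(t'-t)\nu(\eta),
\]
with $I,t,t'$ as in the definition of $D(L)$. By Lemma \ref{count}, $|f|\le B:=1+\sqrt M/\pi$, and
\begin{equation}\label{split}
D(L)\le\sup_{f\in\mathcal F}|(P_N-P)f|+|(P_N-P)\nu| .
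\end{equation}
These suprema are measurable for the completed probability, since the expressions are jointly Borel in the sample and in $(I,t,t')\in L^1(0,L)\times[0,L]^2$.

A \emph{bracket of size $\delta$} is the set of functions lying between two functions $f^-\le f^+$ with $P(f^+-f^-)\le\delta$.

\begin{lemma}\label{br}
For $0<\delta\le1$, the class $\mathcal F$ is covered by at most $e^{CL/\delta}$ brackets of size $\delta$ with $|f^\pm|\le B$.
\end{lemma}

\begin{proof}
For any probability measure on $\mathbb R$, the nondecreasing functions with values in $[0,1]$ are covered by $e^{K/\delta}$ brackets of size $\delta$, where $K$ is universal \cite[Theorem 2.7.5]{VW}. Apply this on each of the sets $A_0=(-\infty,1]$ and $A_\ell=(4^{\ell-1},4^\ell]$, $\ell\ge1$.

The set $A_\ell$ has Lorentzian mass at most $C4^{-\ell}$, and $0\le\Phi_t\le CL2^\ell$ on it. So $\exp(CL2^{-\ell/2}/\delta)$ brackets suffice to make $\int_{A_\ell}(\Phi^+-\Phi^-)\,dP\le\delta2^{-\ell/2}$. One bracket suffices for all large $\ell$. Taking products, we cover all the functions $\Phi_t$, $t\le L$, by $e^{CL/\delta}$ brackets of size $C\delta$.

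The map $\Phi\mapsto\lfloor x+\Phi\rfloor$ preserves order and integrals, hence the sizes of brackets. Choose one bracket for $\Phi_t$, one for $\Phi_{t'}$, and an interval of a grid of mesh $\delta$ for $t'-t$. As $P\nu<\infty$, this gives a bracket of size $C\delta$ for $f$. Truncate it at $\pm B$ and rescale $\delta$.
\end{proof}

We use a consequence of Bernstein's inequality \cite[Lemma 19.33]{vdV}. For $m$ functions $g$ with $|g|\le2B$ and $Pg^2\le\sigma^2$,
\begin{equation}\label{bern}
\E\max_g|(P_N-P)g|\le C\Big(\sigma\sqrt{\frac{\log2m}N}+\frac{B\log2m}N\Big).
\end{equation}

Let $\delta_k=2^{-k}$, and let $k_*\ge0$ be the first index with $\delta_{k_*}\le\sqrt{L/N}$. For each $f\in\mathcal F$ and $k\le k_*$, choose a bracket of size $\delta_k$ from Lemma \ref{br} that contains $f$. Denote its lower function by $f_k$ and its width $f^+-f^-$ by $b_k$. Then
\[
f=f_0+\sum_{k=1}^{k_*}(f_k-f_{k-1})+(f-f_{k_*}),\qquad
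|(P_N-P)(f-f_{k_*})|\le2\delta_{k_*}+|(P_N-P)b_{k_*}| .
\]
As $f$ varies, there are at most $e^{CL/\delta_k}$ increments $f_k-f_{k-1}$. Each is bounded by $2B$ and has $L^1(P)$ norm at most $3\delta_k$, so its second moment is at most $C\delta_k$. The same bounds hold for $f_0$ with $k=0$, and for $b_{k_*}$ with $k=k_*$. By \eqref{bern}, each of these families contributes at most
\[
C\Big(\sqrt{\frac LN}+\frac L{N\delta_k}\Big)\le C\sqrt{\frac LN}.
\]
There are $k_*+2$ families, so $\E\sup_{\mathcal F}|(P_N-P)f|\le C\rho$.

Changing one $Y_j$ changes this supremum by at most $2B/N$. By McDiarmid's inequality, it exceeds its mean by $\rho$ with probability at most $e^{-cN\rho^2}$. Since $\rho$ increases with $L$, we have $N\rho^2\ge\log^2N$.

For the last term of \eqref{split}, use $P(\nu>y)\le Cy^{-2}$ and truncate $\nu$ at $N\rho\le2N$. The truncation affects some neuron with probability at most $C/(N\rho^2)$. It changes the mean by at most $C/(N\rho)\le C\rho$, and leaves a variance of at most $C\log N$. By Chebyshev's inequality,
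\begin{equation}\label{tail}
|(P_N-P)\nu|\le C\rho
\end{equation}
except with probability $C\log N/(N\rho^2)\le C/\log N$. \qed

\subsection*{Lower Bound: Proof of Theorem \ref{one}(b)}

We construct exponentially many weak inputs with well separated effects, and show that the sample is atypical for one of them.

\emph{The inputs.} Let $n=\lfloor L\rfloor-1$ and $A=\delta/\sqrt n$, where $\delta\le1/2$ is fixed below. For large $L$ we have $A\le L^{-1/2}$. Let $\chi$ be the $1$-periodic function equal to $-1$ on $(0,\frac12)$ and $1$ on $(\frac12,1)$. For $\omega\in\{-1,1\}^n$, define
\[
I_\omega(n-s)=A\,\omega_m\,\chi(s)\qquad(m-1<s<m,\ 1\le m\le n),
\]
and $I_\omega=0$ after time $n$. Let $F_\omega(Y)$ be the number of spikes in $(n,n+\frac12]$. By Lemma \ref{count}, the error in this window is $(P_N-P)F_\omega$.

Consider $\eta=k^2$ with $k\in[\pi/2,\pi]$, and put $v=-k\cot\alpha$. Then $\dot\alpha=k+k^{-1}I\sin^2\alpha$, and spikes occur when $\alpha\in\pi\mathbb Z$. So $F_\omega=1$ if $-\alpha(n)\in(0,k/2]$ modulo $\pi$, and $F_\omega=0$ otherwise.

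We follow the two ends of this arc backwards in time. For $\alpha_*\in\{0,k/2\}$, write $-\alpha(n-s)=\alpha_*+ks+\beta(s)$. Then
\[
\beta'(s)=k^{-1}I_\omega(n-s)\sin^2(\alpha_*+ks+\beta(s)),\qquad\beta(0)=0 .
\]
Let $\beta_\omega(k)$ and $\tilde\beta_\omega(k)$ be the values of $\beta(n)$ for $\alpha_*=0$ and $\alpha_*=k/2$. We obtain
\begin{equation}\label{arc}
F_\omega=1\iff-\alpha(0)-kn\in\big(\beta_\omega(k),\ k/2+\tilde\beta_\omega(k)\big]\pmod\pi .
\end{equation}

\emph{Linearization.} Take $\omega$ uniformly at random. Since $|\beta'|\le A$,
\[
\beta(m)-\beta(m-1)=\frac{A\omega_m}k\int_{m-1}^m\chi(s)\sin^2\big(\alpha_*+ks+\beta(m-1)\big)\,ds+O(A^2).
\]
The first terms on the right are martingale differences bounded by $A$. Hence $\E_\omega\beta(m)^2\le C(nA^2+n^2A^4)\le C\delta^2$. Deleting $\beta(m-1)$ from the integrand changes them by martingale differences bounded by $A|\beta(m-1)|$. For $\alpha_*=0$ the remaining integrals are explicit, and we find
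\[
\beta_\omega(k)=\delta\,\frac{1-\cos k}{2k^2}\,S_\omega(k)+R_\omega(k),\qquad
S_\omega(k)=\frac1{\sqrt n}\sum_{m=1}^n\omega_m\sin\big((2m-1)k\big),
\]
with $\E_\omega R_\omega^2\le C(nA^2\delta^2+n^2A^4)\le C\delta^4$. Also $\E_\omega S_\omega^4\le3$. By Markov's inequality, at least half of all $\omega$ satisfy
\begin{equation}\label{good}
\int S_\omega^4\le C,\qquad\int R_\omega^2\le C\delta^4,\qquad\int(\beta_\omega^2+\tilde\beta_\omega^2)\le C\delta^2 .
\end{equation}
The integrals are over $k\in[\pi/2,\pi]$, and $C$ is absolute.

\emph{Separation.} A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points. A greedy choice therefore gives at least $e^{n/8}/2$ words that satisfy \eqref{good} and have mutual distances above $n/4$. Let $\omega,\omega'$ be two of them.

The functions $\sin((2m-1)k)$ are orthogonal on $[\pi/2,\pi]$, with squared norm $\pi/4$. So $\int(S_\omega-S_{\omega'})^2\ge\pi/4$. The set where $|S_\omega-S_{\omega'}|<1/2$ contributes at most $\pi/8$. By Cauchy--Schwarz and \eqref{good}, its complement has measure at least an absolute constant $c_0>0$.

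Remove from this complement the $k$ at which, for either word, $|R|>\delta/160$, $|\beta|>1/10$ or $|\tilde\beta|>1/10$. By \eqref{good} we remove a measure of at most $C\delta^2$. Fix $\delta$ so that this is below $c_0/2$. At the remaining $k$,
\[
|\beta_\omega-\beta_{\omega'}|\ge\frac\delta{4\pi^2}-\frac\delta{80}\ge\frac\delta{80}.
\]
There the two arcs \eqref{arc} lie in a common interval shorter than $\pi$. They overlap in a length above $1/2$, and their symmetric difference has length at least $\delta/80$. Since $r(0)>0$, the density of $(k,\alpha(0))$ is bounded below on $[\pi/2,\pi]\times(0,\pi)$. Therefore
\begin{equation}\label{sep}
P(F_\omega\ne F_{\omega'})\ge c_1,\qquad P(F_\omega=F_{\omega'})\ge c_1 .
\end{equation}

\emph{Minoration.} Fix one chosen word $\omega^0$ and put $f_\omega=F_\omega-F_{\omega^0}$, so that $|f_\omega|\le2B$. Let $(Y_j')$ be an independent copy of the sample, and set
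\[
y_\omega=\big(f_\omega(Y_j)-f_\omega(Y_j')\big)_{j\le N}\in\mathbb Z^N .
\]
By \eqref{sep}, the coordinates of $y_\omega-y_{\omega'}$ are independently nonzero with probability at least $c_1^2$. By Hoeffding's inequality, $\|y_\omega-y_{\omega'}\|_2^2\ge c_1^2N/2$ except with probability $e^{-c_2N}$. Keep only $\lceil e^{c_3n}\rceil$ words, including $\omega^0$, where $c_3=\min(c_2/4,1/16)$. As $n\le N$, for large $L$ all pairs are then separated with probability at least $1/2$.

We use Sudakov minoration for Bernoulli processes \cite[Section 6.4]{Tal}. If $m$ vectors $y$ have mutual Euclidean distances at least $a$ and satisfy $\|y\|_\infty\le b$, and the $\sigma_j$ are independent uniform signs, then
\[
\E\max_y\sum_j\sigma_jy_j\ge c\min\big(a\sqrt{\log m},\,a^2/b\big)
\]
with $c$ universal. Here this gives $\E\max_\omega|\sum_j\sigma_jy_{\omega,j}|\ge c\sqrt{NL}$. The signs can be removed, because exchanging $Y_j$ and $Y_j'$ preserves the law and reverses the $j$th coordinate of every $y_\omega$. By the triangle inequality, $D_*=\max_\omega|(P_N-P)f_\omega|$ then satisfies $\E D_*\ge c\sqrt{L/N}$.

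By McDiarmid's inequality, $D_*\ge\frac12\E D_*$ with probability at least $1-e^{-cL}$. Finally, some $\omega$ has $|(P_N-P)F_\omega|\ge D_*/2$. \qed

\subsection*{Closing the Loop: Proofs of Theorem \ref{two} and Corollary \ref{att}}

We first bound the recurrent currents. Suppose that \eqref{tail} holds for each population. Since $\rho\le2$, this gives $P_N\nu\le C$. Construct the solution spike by spike, and let
\[
\mu(t)=1+\max_a\sup_{[0,t]}|I_a| .
\]
By Lemma \ref{count}, $n_a^N$ grows by at most $C\sqrt{\mu(t)}$ in any window of length at most one in $[0,t]$. Then \eqref{syn} gives $|s_a^N|\le C\sqrt{\mu(t)}$ up to time $t$, and hence $\mu(t)\le C\sqrt{\mu(t)}$. So $|I_a|\le M$, for a constant $M$ that depends only on $M_0$ and the fixed data. In particular, spikes do not accumulate.

Let $\Omega$ be the event that \eqref{tail} and the bound of Theorem \ref{one}(a), for this $M$, hold in every population. For a sample in $\Omega$, let $(r_a,V_a)$ solve \eqref{open} with the actual current $I_a$ of the network. This current depends on the sample, which is allowed because $D(L)$ is a supremum over inputs. Thus
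\[
E_a(t)=n_a^N(t)-\int_0^tr_a(u)\,du
\]
changes by at most $C\rho$ over each window of length at most one in $[0,L]$.

Let $s_a$ solve $\tau_s\dot s_a=-s_a+r_a$ with the prescribed history. Then
\[
s_a^N(t)-s_a(t)=\frac1{\tau_s}\int_{(0,t]}e^{-(t-u)/\tau_s}\,dE_a(u).
\]
Integration by parts bounds the contribution of $(t-m-1,t-m]$ by $C\rho\,e^{-m/\tau_s}$. Summing over $m\ge0$ gives $|s_a^N-s_a|\le C\rho$. Equations \eqref{red} now hold with
\[
\xi_a(t)=\sum_bJ_{ab}\,(s_b^N-s_b)(t-d_{ab}),
\]
and $|\xi_a|\le C\rho$. The construction uses only past inputs. This proves Theorem \ref{two}.

For Corollary \ref{att}, choose $\delta'<\delta$ so that the $\delta'$-neighbourhood of $\mathcal A$ is attracted uniformly and its unforced solutions stay within $\delta/2$ of $\mathcal A$. Choose $t_\delta\ge1$ so that these solutions, and the one from the initial state, are within $\delta'/2$ of $\mathcal A$ at time $t_\delta$. They are uniformly bounded on $[0,t_\delta]$. By Gronwall's inequality, a current of size $C\rho$ moves each of them by less than $\delta'/2$ on that interval, provided that $\rho$ is small. This holds for $L=c_\delta N$ with $c_\delta$ small. Induction over successive intervals of length $t_\delta$ finishes the proof. \qed

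\subsection*{Phase Equation: Proofs of Theorems \ref{three} and \ref{four}}

Write $\dot X=\mathbf F(X)$ for the unforced reduced circuit. Suppose that $\dot X=\mathbf F(X)+\zeta(t)$, that $X(0)$ is on the cycle, and that $\sup|\zeta|$ is small. Then $\varphi=\Theta(X)$ is well defined, and
\begin{equation}\label{iss}
|X(t)-X_o(\varphi(t))|\le C\int_0^te^{-c(t-u)}|\zeta(u)|\,du,\qquad
\dot\varphi=1+\nabla\Theta(X)\cdot\zeta .
\end{equation}
Indeed, by (C) there is a time over which the unforced flow halves small distances to the cycle. Gronwall's inequality on successive intervals of that length bounds the distance of $X$ to the cycle by the integral in \eqref{iss}. That distance controls $|X-X_o(\Theta(X))|$. The second formula follows from $\nabla\Theta\cdot\mathbf F=1$.

\emph{One circuit.} By Theorem \ref{two}, $\zeta$ is the pulse plus a term $O(\rho)$. Outside the pulse, $\dot\varphi=1+O(\rho)$ in both runs. During the pulse, \eqref{iss} gives
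\[
\dot\varphi^q(t_0+u)=1+q\,p(u)Z_a(\varphi(t_0)+u)+O(q^2+\rho).
\]
The runs agree up to $t_0$, so integration proves Theorem \ref{three}.

\emph{Averaging for two circuits.} The event $\Omega$ and the constants of Theorem \ref{two} can be taken the same for all $\varepsilon,|q|\le1$. Note that $\rho\le\varepsilon\kappa\le\varepsilon$. We treat both runs together, the unstimulated one being $q=0$. Let $m(t)=|q|e^{-c(t-t_0)}$ for $t\ge t_0$, and $m(t)=0$ before.

While both circuits are near the cycle, the coupling currents are $O(\varepsilon)$. So \eqref{iss} keeps them there, and
\[
|X_k-X_o(\varphi_k)|+|\dot\varphi_k-1|\le C(\varepsilon+m(t)).
\]
As $d$ is fixed, the variable $s_e(t-d)$ of circuit $k$ equals $s_o(\varphi_k(t)-d)+O(\varepsilon+m(t))$. Put $\Lambda(x,y)=(g_eZ_e+g_iZ_i)(x)\,s_o(y-d)$. For $\{k,l\}=\{1,2\}$ we obtain
\[
\dot\varphi_k=1+\varepsilon\Lambda(\varphi_k,\varphi_l)+\Pi_k(t)+O(\mathcal E(t)).
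\]
Here $\Pi_j(t_0+u)=q\,p(u)Z_a(\varphi_j(t_0)+u)$ for the stimulated circuit, $\Pi_k=0$ for the other, and
\[
\mathcal E(t)=\varepsilon\kappa+\varepsilon m(t)+q^2\mathbf 1_{[t_0,t_0+1]}(t).
\]

Define the smooth, doubly periodic function
\[
K(x,y)=\frac1T\int_0^Tu\,\big[\Lambda(x+u,y+u)-H(y-x-d)\big]\,du .
\]
The bracket has mean zero in $u$, so integration by parts gives $(\partial_x+\partial_y)K=\Lambda(x,y)-H(y-x-d)$. The variables $\psi_k=\varphi_k-\varepsilon K(\varphi_k,\varphi_l)$ differ from the phases by $O(\varepsilon)$ and satisfy
\begin{equation}\label{avg}
\dot\psi_k=1+\varepsilon H(\psi_l-\psi_k-d)+\Pi_k(t)+O(\mathcal E(t)).
\end{equation}

\emph{Locking.} Let $\vartheta=\psi_1-\psi_2$. Without the pulse, $\dot\vartheta=\varepsilon(G(\vartheta)+O(\kappa))$. Choose $\lambda>0$ and a neighbourhood of $\theta_*$ in which
\[
(\vartheta-\theta_*)\,G(\vartheta)\le-\lambda(\vartheta-\theta_*)^2 .
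\]
For small $\kappa$, Gronwall's inequality in the time $\varepsilon t$ shows that $\vartheta$ enters the inner half of this neighbourhood by a time $C/\varepsilon$. The displayed inequality keeps it in the neighbourhood and gives (a).

In (b) we have $|\vartheta(t_0)-\theta_*|\le C\kappa$. The pulse moves $\vartheta$ by $O(|q|)$ during $[t_0,t_0+1]$, and $\int\varepsilon m\,dt\le C\kappa$. The same inequality therefore gives, in both runs,
\begin{equation}\label{lag}
|\vartheta(t)-\theta_*|\le C\big(\kappa+|q|e^{-\lambda\varepsilon(t-t_0)}\big)\qquad(t_0\le t\le L).
\end{equation}

\emph{The global shift.} Let $h_1=H'(-\theta_*-d)$ and $h_2=H'(\theta_*-d)$. Then $h_1+h_2=-G'(\theta_*)>0$. Set
\begin{equation}\label{wts}
w_1=\frac{h_2}{h_1+h_2},\qquad w_2=\frac{h_1}{h_1+h_2},\qquad \Psi=w_1\psi_1+w_2\psi_2 .
\end{equation}
The function $w_1H(-\vartheta-d)+w_2H(\vartheta-d)$ has zero derivative at $\theta_*$. So \eqref{avg} gives
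\[
\dot\Psi=1+\varepsilon H(\theta_*-d)+w_j\Pi_j(t)+O\big(\varepsilon(\vartheta-\theta_*)^2+\mathcal E(t)\big).
\]
Subtract the two runs, integrate from $t_0$, and use \eqref{lag}. For $t\ge t_0+1$,
\[
\Psi^q(t)-\Psi(t)=w_j\,q\bar Z+O\big(q^2+\kappa(1+\varepsilon(t-t_0))\big).
\]
Since $\psi_1=\Psi+w_2\vartheta$ and $\psi_2=\Psi-w_1\vartheta$, another use of \eqref{lag} gives the estimate in (b).

It remains to identify the weights. Differentiating $H(-\theta_*(d)-d)=H(\theta_*(d)-d)$ with respect to $d$ gives
\[
-h_1(\theta_*'+1)=h_2(\theta_*'-1).
\]
Hence $\theta_*'=w_1-w_2$. Together with $w_1+w_2=1$, this is \eqref{law}. \qed

\subsection*{Leader and Follower: Proof of Corollary \ref{dir}}

By \eqref{law}, $w_1^2-w_2^2=\theta_*'$ and $4w_1w_2=1-(\theta_*')^2$. These identities give statement 1 and the equivalence in statement 2.

Suppose that $H'$ has exactly two zeros per period. They are the maximum and the minimum of $H$, and $H'$ has opposite signs on the two open arcs between them. The points $\pm\theta_*-d$ are distinct modulo $T$, and $H$ takes the same value at both. So one lies in each open arc. Thus $h_1h_2<0$, and $w_1w_2<0$ by \eqref{wts}.

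Finally, replacing $(\theta_*,d)$ by $(\theta_*+T/2,d+T/2)$ leaves both points $\pm\theta_*-d$ unchanged modulo $T$. It therefore preserves the equation $G=0$, its stability and the weights. The new lag lies in $(T/2,T)$, so circuit 1 follows circuit 2 by $T/2-\theta_*$. \qed

\end{document}
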